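# Parsimony without Commutativity: Complexity of Estimating Fourier Spectra on Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier sparsity of a function $f$ on a finite group $G$ is the rank of the matrix $[f(xy^{-1})]$. Over $\mathbb F_2^n$, sparsity $s$ can be tested with about $s$ queries, whereas testing whether an arbitrary matrix has rank $s$ takes about $s^2$. The known testers obtain this saving from small random subspaces, which have no counterpart in a general group. We ask whether the saving needs commutativity.

For bounded functions, it does not. On every finite group, given as a black box, $O(\tau^{-2}\log^2(1/\tau))$ nonadaptive queries determine all singular values of the Fourier transform to within $\tau$, separately for each dimension of representation. This gives a tolerant tester for Fourier sparsity with $\tilde O(s/\epsilon^2)$ queries. It also gives all eigenvalues of an $N$-vertex Cayley graph to within $\tau N$ from $\tilde O(\tau^{-2})$ queries, improving on the bound $\tilde O(\tau^{-4})$ from submatrix sampling.

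The analysis combines a concentration theorem for restrictions to random words with the sharp form of Jordan's theorem. We show that the bound for estimating the spectrum is optimal up to logarithmic factors on every large group.

## 1 Introduction

Fourier sparsity is a form of low rank. A function $f:\mathbb F_2^n\to\mathbb R$ has $s$ nonzero Fourier coefficients exactly when the matrix $[f(x+y)]$ has rank $s$. Testing the rank of an arbitrary matrix takes about $s^2$ entries [3]. Ghosh and Roy [10], improving on Yaroslavtsev and Zhou [25], estimate the distance to sparsity $s$ with only $\tilde O(s/\epsilon^2)$ queries.

Their tester is modelled on the canonical tester for graphs, with a random affine subspace in place of a random set of vertices. This explains the saving, since the $q$ values of $f$ on a subspace fill a whole $q\times q$ submatrix. In a general group there is no such object to restrict to. Two random elements of a large alternating group, for instance, usually generate all of it. We therefore ask: *is the spectrum of $[f(x+y)]$ cheap to measure because the group is commutative, or merely because it is a group?*

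To state the question precisely, let $\hat G$ be a complete set of irreducible unitary representations of a finite group $G$, with dimensions $d_\rho$. For $f:G\to\mathbb C$, put

$$\hat f(\rho)=\mathbb E_{x\in G}[f(x)\rho(x)],\qquad \hat f_d=\bigoplus_{\rho\in\hat G:\ d_\rho=d}\hat f(\rho).$$

Following Meshulam [18], we measure the *Fourier sparsity* of $f$ by $\sum_\rho d_\rho\operatorname{rank}\hat f(\rho)$. This is the rank of $[f(xy^{-1})]$, and on an abelian group it is the number of nonzero coefficients. Let $\mathcal F_s$ be the class of functions of sparsity at most $s$, and let

$$\operatorname{dist}_2^2(f,\mathcal F_s)=\min_{g\in\mathcal F_s}\mathbb E_x|f(x)-g(x)|^2.$$

We write $\sigma_j(M)$ for the $j$th largest singular value of $M$, padded with zeros. *Black-box access* to $G$ means that we can draw uniform elements, multiply and invert.

**Problem 1.1.** *Given black-box access to $G$, query access to $f:G\to\mathbb C$ with $|f|\le1$, and $\tau\in(0,1/2]$, estimate $\sigma_j(\hat f_d)$ to within $\tau$, simultaneously for all $d,j\ge1$.*

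Our main result is that this costs little more than estimating the mean of $f$.

**Theorem 1.2.** *There is a nonadaptive algorithm, the same for all finite groups, that solves Problem 1.1 with probability at least $0.9$ using $O(\tau^{-2}\log^2(1/\tau))$ queries.*

All implied constants are absolute. The algorithm draws $O(\log(1/\tau))$ random group elements and performs $\operatorname{poly}(1/\tau)$ group operations. Its remaining computation is an exhaustive search, so the result concerns query complexity only.

**Theorem 1.3.** *Let $s\ge1$, $\epsilon\in(0,1/2]$ and $\delta\ge0$. On every finite group, and for every $f$ with $|f|\le1$, $O(s\epsilon^{-2}\log^2(s/\epsilon))$ nonadaptive queries distinguish, with probability at least $2/3$, between*

- $\operatorname{dist}_2^2(f,\mathcal F_s)\le\delta$, *and*
- $\operatorname{dist}_2^2(f,\mathcal F_s)\ge\delta+\epsilon$.

**Corollary 1.4.** *Let $A$ be a Hermitian $N\times N$ matrix with entries of modulus at most $1$ that is invariant under a transitive permutation group, such as the adjacency matrix of a Cayley graph. Given black-box access to the group and its action, $O(\tau^{-2}\log^2(1/\tau))$ nonadaptive entry queries determine all eigenvalues of $A$ to within $\tau N$, with probability at least $0.9$.*

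We also show that Theorem 1.2 is nearly optimal, and that it depends on access to the group operation.

**Theorem 1.5.** *Let $\tau\le1/10$, and require success probability $2/3$.*

*(a) On every group of order at least $c\,\tau^{-2}\log(1/\tau)$, for a suitable constant $c$, Problem 1.1 needs $\Omega(\tau^{-2})$ queries, even adaptively.*

*(b) Let $n$ be large in terms of $\tau$, and let $f:\mathbb F_2^n\to\{\pm1\}$. Suppose that $[f(x+y)]$ is presented with its indices relabelled by an unknown bijection. Then estimating $\sigma_1(\hat f_1)$ to within $\tau$ needs $\Omega(\tau^{-4})$ nonadaptive entry queries.*

The upper bounds are proved in Section 3, and Theorem 1.5 in Section 4.

### 1.1 Related works

Sparsity testing on $\mathbb F_2^n$ has been studied in Hamming distance [11, 9] and in squared $\ell_2$ distance [25, 10]. Chakraborty et al. [5] treat the Hamming problem on abelian groups of exponent $\Delta$, with a polynomial bound whose degree depends on $\Delta$. On general groups, Oono and Yoshida [19] test properties such as being a class function or an irreducible character. We know of no published sparsity tester for nonabelian groups.

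The upper bound of [10] assumes only $\|f\|_2=1$. Remark 3.7 recovers it in that generality, on all abelian groups. That paper also states an $\Omega(s)$ lower bound for Boolean functions, which we do not use because its Lemma 4.1 appears to be incorrect. In its notation, $g_L$ has sparsity $r^2$ whenever the vectors $L^{T}\varphi(y)$ are distinct, and this can happen at rank $\log r$. We claim no matching lower bound for Theorem 1.3.

For spectra on general groups, the best bound we know comes from ignoring the group. Swartworth and Woodruff [21], improving on [4], approximate the spectrum of any bounded symmetric matrix from $\tilde O(\tau^{-4})$ entries. This gives the distance of $[f(xy^{-1})]$ to matrices of rank $s$ with $\tilde O(s^2/\epsilon^4)$ queries. That distance can be very different from the distance to $\mathcal F_s$. A unit-norm function of sparsity $s+1$ lying in one representation of dimension $s+1$ has distance $1$ from $\mathcal F_s$, but its matrix has distance $1/(s+1)$ from rank $s$. This is why Problem 1.1 keeps track of $d$.

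Several ingredients are borrowed: random subproducts [8], expansion of random generators [1], four-cycle counts [12], and median-of-means in general norms [17]. The principle that a spectral gap isolates a representation appears in [24, 20]. Lemma 3.5 follows the reduction to primitive groups used by Green [13] and Jezernik [14]. Jezernik counts these groups much more sharply than we need, and we include a short proof only for completeness.

### 1.2 Proof Sketch of Theorem 1.2

We choose $O(\log(1/\tau))$ random elements of $G$ and query $f$ at long random words in them. This pulls $f$ back to a free group, where we can form Fourier coefficients without knowing anything about $G$.

The concentration theorem (Theorem 3.4) describes the coefficient at every expanding representation of the free group. Up to a small error, it is either zero or a contraction of one true coefficient of the same dimension. Moreover, every large true coefficient appears intact. We can therefore recover the spectrum by maximizing over families of candidate representations.

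A matrix entry of a $d$-dimensional candidate has variance $O(1/d)$. So $M$ candidates can be estimated together from $O((d+\log M)/(d\tau^2))$ samples. A net for all unitary representations has $\log M=\Omega(d^2)$, and for $d\approx\tau^{-2}$ this gives back the bound $\tau^{-4}$. However, we only need representations with *finite* image. Jordan's theorem brings $\log M$ down to $\tilde O(d)$, and the dimension cancels.

### 1.3 Proof Sketch of Theorem 1.5

We compare a random function with one that is biased towards a character. With the labels visible, this is a question about the bias of a coin. With the labels hidden, it is the problem of detecting a weak planted bipartition. We treat the latter by a second moment computation in the style of Li and Woodruff [16].

## 2 Background

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $T_f=|G|^{-1}[f(xy^{-1})]_{x,y}$. We use the following standard facts.

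- **Inversion:** $f=\sum_\rho f_\rho$, where $f_\rho(x)=d_\rho\operatorname{tr}(\hat f(\rho)\rho(x)^*)$.
- **Parseval's identity:** $\|f\|_2^2:=\mathbb E|f|^2=\sum_\rho d_\rho\|\hat f(\rho)\|_F^2=\|T_f\|_F^2$.
- **Block diagonalization:** $T_f$ is unitarily equivalent to the direct sum, over $d$, of $d$ copies of $\hat f_d$.
- **Matrix Hoeffding inequality** [22]: if $Y_1,\dots,Y_k$ are independent Hermitian $m\times m$ matrices with mean zero and norm at most $1$, then $\Pr[\|\sum_iY_i\|\ge t]\le2me^{-t^2/(8k)}$.

Let $\lambda_j^\pm(M)$ be the $j$th largest positive eigenvalue of $\pm(M+M^*)/2$, padded with zeros. A *spectral statistic* is any one of $\sigma_j,\lambda_j^+,\lambda_j^-$. By the min-max principle, every spectral statistic $\nu$ satisfies

$$|\nu(M)-\nu(M')|\le\|M-M'\|,\qquad \nu(CMC^*)\le\nu(M)\ \text{ if }\|C\|\le1,\tag{1}$$

where $C$ may be rectangular. We prove Theorem 1.2 for all spectral statistics at once.

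We also need two consequences of the classification of finite simple groups.

- **Jordan–Collins theorem** [6]: for $a\ge71$, every finite subgroup of $GL_a(\mathbb C)$ has an abelian normal subgroup of index at most $(a+1)!$. Hence there is one of index $a^{O(a)}$ for all $a\ge2$.
- **Simple groups:** a nonabelian finite simple group $S$ is generated by two elements [2], so $|\operatorname{Aut}S|\le|S|^2$. Its Schur multiplier satisfies $|\operatorname{Mult}S|\le|S|$ [7]. There are at most two simple groups of each order [15].

## 3 Improved upper bound for estimating Fourier spectra

In Sections 3.1 and 3.2 we assume only that $\|f\|_2\le1$ and $\|f\|_\infty\le D$, with $D$ as in Table 1.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $D,\ k$ | $\lceil(100/\tau)^4\rceil$ and $\lceil1000\ln D\rceil$ |
| $\ell,\ \gamma,\ \xi$ | $D^6$, $D^{-5}$ and $D^{-8}$ |
| $\Phi$ | The free group on $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ |
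| $B$ | The set $\{1,\beta_1^{\pm1},\dots,\beta_k^{\pm1}\}$ |
| $\varphi$ | The homomorphism $\Phi\to G$ sending the generators to independent uniform elements |
| $\mathcal H$ | The *heavy* representations $\{\rho\in\hat G:\lVert\hat f(\rho)\rVert\ge D^{-1/2}\}$ |

By Parseval's identity, $\sum_{\rho\in\mathcal H}d_\rho\le D$. We regard each $\rho\in\hat G$ as a representation of $\Phi$ through $\varphi$.

### 3.1 Fourier analysis under restrictions to random words

A *random subproduct* is $\alpha_1^{t_1}\cdots\alpha_k^{t_k}$ with $t$ uniform in $\{0,1\}^k$. A *random word* is

$$w=xzy^{-1},$$

where $x,y$ are random subproducts, $z$ is a product of $\ell$ uniform elements of $B$, and all choices are independent. For a unitary representation $\pi$ of $\Phi$, the *restricted Fourier coefficient* is

$$\hat f_\varphi(\pi)=\mathbb E_w[f(\varphi(w))\,\pi(w)].$$

For unitary representations $\pi,\rho$ of $\Phi$, define

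$$K_{\pi,\rho}(X)=\mathbb E_{\beta\in B}[\pi(\beta)X\rho(\beta)^*]$$

on $d_\pi\times d_\rho$ matrices with the Frobenius inner product. Since $B$ is symmetric and contains $1$, this operator is self-adjoint with spectrum in $[-1+\frac2{2k+1},1]\subseteq[-1+\gamma,1]$.

Let $P$ denote the orthogonal projection onto scalar matrices. We call $\pi$ *expanding* if $d_\pi\le D$ and $\|K_{\pi,\pi}-P\|\le1/2$. We say that $\pi$ *matches* $\rho$ if $K_{\pi,\rho}$ has an eigenvalue at least $1-\gamma$. Taking adjoints of matrices shows that matching is symmetric.

**Lemma 3.1** (Approximate Schur lemma). *Let $\pi,\rho,\pi'$ be expanding.*

1. *If $\pi$ does not match $\rho$, then $\|K_{\pi,\rho}^\ell\|\le e^{-D}$.*
2. *If $\pi$ matches $\rho$, then they have the same dimension $d$, and the top eigenvalue $\mu$ of $K_{\pi,\rho}$ is simple. Its unit eigenvector $X$ and the projection $\Pi_X$ onto $X$ satisfy*
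$$\|dXX^*-I\|\le1/D,\qquad\|K_{\pi,\rho}^\ell-\mu^\ell\Pi_X\|\le e^{-D}.$$
3. *If $\pi$ matches $\rho$ and $\rho$ matches $\pi'$, then $\|K_{\pi,\pi'}\|>1/2$.*

*Proof.* Let $W$ be the span of the eigenvectors of $K=K_{\pi,\rho}$ with eigenvalue at least $1-\gamma$. On $W^\perp$, the operator $K^\ell$ has norm at most $(1-\gamma)^\ell\le e^{-D}$. This proves part 1.

Take any unit $X\in W$, and put $X_\beta=\pi(\beta)X\rho(\beta)^*$. Then

$$\mathbb E_\beta\|X_\beta-X\|_F^2=2-2\langle KX,X\rangle\le2\gamma.$$

Since $K_{\pi,\pi}(XX^*)=\mathbb E_\beta[X_\beta X_\beta^*]$, it follows that

$$\|K_{\pi,\pi}(XX^*)-XX^*\|_F\le2\,\mathbb E_\beta\|X_\beta-X\|_F\le3\sqrt\gamma.\tag{2}$$

The matrix $XX^*-I/d_\pi$ is traceless and $\pi$ is expanding, so (2) bounds its Frobenius norm by $6\sqrt\gamma$. Hence $\|d_\pi XX^*-I\|\le6D\sqrt\gamma\le1/D$. In the same way, $\|d_\rho X^*X-I\|\le1/D$.

Thus every nonzero element of $W$ is square and invertible. A two-dimensional complex space of square matrices contains a nonzero singular matrix, so $\dim W\le1$. This proves part 2.

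For part 3, let $X,X'$ be the unit eigenvectors for the two matches. As in (2), $\|K_{\pi,\pi'}(XX')-XX'\|_F\le3\sqrt\gamma$. By part 2, $\|XX'\|_F\ge(2D)^{-1/2}$. Therefore $\|K_{\pi,\pi'}\|\ge1-3\sqrt{2D\gamma}>1/2$. $\square$

### 3.2 Concentration of the Fourier spectrum under random restrictions

The first lemma takes the place of coset hashing. It is the Alon–Roichman argument, applied only to the heavy representations.

**Lemma 3.2** (Hashing). *With probability at least $0.99$ over $\varphi$, we have $\|K_{\rho,\rho}-P\|\le1/4$ for all $\rho\in\mathcal H$, and $\|K_{\rho,\rho'}\|\le1/4$ for all distinct $\rho,\rho'\in\mathcal H$.*

*Proof.* Let $\Theta(g)$ be conjugation by $\bigoplus_{\rho\in\mathcal H}\rho(g)$. This is a unitary representation of dimension at most $D^2$, and it preserves each block $(\rho,\rho')$. By Schur's lemma, its mean $\bar\Theta$ equals $P$ on diagonal blocks and $0$ on the others.

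The operators $Y_i=\frac12(\Theta(\varphi(\beta_i))+\Theta(\varphi(\beta_i))^*)-\bar\Theta$ satisfy the hypotheses of the matrix Hoeffding inequality. So $\|\sum_iY_i\|\le k/5$, except with probability $2D^2e^{-k/200}\le0.01$. In that case

$$\big\|\mathbb E_{\beta\in B}\Theta(\varphi(\beta))-\bar\Theta\big\|\le\frac{1+2k/5}{2k+1}\le\frac14.\qquad\square$$

The next lemma handles the rest of the spectrum, uniformly in $\pi$.

**Lemma 3.3.** *Let $g=f-\sum_{\rho\in\mathcal H}f_\rho$. With probability at least $0.98$ over $\varphi$, every finite-dimensional unitary representation $\pi$ of $\Phi$ satisfies $\|\hat g_\varphi(\pi)\|\le\tau/30$.*

*Proof.* Parseval's identity gives $|f_\rho|\le d_\rho^{3/2}\|\hat f(\rho)\|_F\le d_\rho$, so $|g|\le2D$. Also

$$\operatorname{tr}\big((T_gT_g^*)^2\big)\le\|T_g\|^2\|T_g\|_F^2\le1/D.$$

**Removing $\pi$.** Let $M_z=2^{-k}[g(\varphi(xzy^{-1}))]_{x,y}$, indexed by subproducts. For unit vectors $u,v$,

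$$u^*\pi(xzy^{-1})v=\sum_i\big(u^*\pi(xz)e_i\big)\big(e_i^*\pi(y)^*v\big).$$

The squared moduli of the first factors sum to $1$, and so do those of the second factors. By Cauchy–Schwarz, $|u^*\hat g_\varphi(\pi)v|\le\mathbb E_z\|M_z\|$. Hence, for all $\pi$,

$$\|\hat g_\varphi(\pi)\|^4\le Q:=\mathbb E_z\operatorname{tr}\big((M_zM_z^*)^2\big).$$

**First moment bound.** Suppressing $\varphi$, we have

$$Q=\mathbb E\Big[g(x_1zx_2^{-1})\,\overline{g(x_3zx_2^{-1})}\,g(x_3zx_4^{-1})\,\overline{g(x_1zx_4^{-1})}\Big]$$

for independent random subproducts $x_1,\dots,x_4$. Except with probability $4(15/16)^k$, each $x_i$ contains a generator that is absent from the other three. For any such quadruple, the elements $\varphi(x_i)$ are uniform, mutually independent, and independent of $\varphi(z)$. The expectation of the product over $\varphi$ is then $\operatorname{tr}((T_gT_g^*)^2)$. Therefore

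$$\mathbb E_\varphi Q\le1/D+4(15/16)^k(2D)^4\le2/D.$$

By Markov's inequality, $Q\le100/D\le(\tau/30)^4$ with probability at least $0.98$. $\square$

**Theorem 3.4** (Spectral concentration). *Suppose that $\varphi$ satisfies the conclusions of Lemmas 3.2 and 3.3. Then every expanding $\pi$ matches at most one $\rho\in\mathcal H$, and the following hold.*

*(a) If $\pi$ matches none, then $\|\hat f_\varphi(\pi)\|\le\tau/20$.*

*(b) If $\pi$ matches $\rho$, then $d_\pi=d_\rho$, and $\|\hat f_\varphi(\pi)-C\hat f(\rho)C^*\|\le\tau/20$ for some $C$ with $\|C\|\le1$.*

*(c) For every $\rho\in\mathcal H$, $\|\hat f_\varphi(\rho)-\hat f(\rho)\|\le\tau/20$.*

*Proof.* Heavy representations are expanding by Lemma 3.2. If $\pi$ matched two of them, Lemma 3.1(3) would contradict Lemma 3.2.

Fix $\rho\in\mathcal H$ and write $A=\hat f(\rho)$. Let $J_\rho=\mathbb E_w[f_\rho(\varphi(w))\pi(w)]$, so that

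$$\hat f_\varphi(\pi)=\hat g_\varphi(\pi)+\sum_{\rho\in\mathcal H}J_\rho.$$

Put $R(Y)=\mathbb E_x[\pi(x)Y\rho(x)^*]$. Since $x,z,y$ are independent, the operator $\mathcal E(Y)=\mathbb E_w[\pi(w)Y\rho(w)^*]$ equals $RK_{\pi,\rho}^\ell R^*$. For unit vectors $u,v$, the definition of $f_\rho$ gives

$$u^*J_\rho v=d_\rho\sum_{i,j}A_{ij}\;u^*\mathcal E(ve_j^*)\,e_i.\tag{3}$$

We have $\|R\|\le1$ and $\sum_{i,j}|A_{ij}|\le d_\rho\|A\|_F\le d_\rho$. So changing $K_{\pi,\rho}^\ell$ by $e^{-D}$ in norm changes (3) by at most $d_\rho^2e^{-D}$.

If $\pi$ does not match $\rho$, Lemma 3.1(1) now gives $\|J_\rho\|\le d_\rho^2e^{-D}$.

If $\pi$ matches $\rho$, take $\mu$ and $X$ from Lemma 3.1(2), and put $V=\sqrt{d_\rho}\,R(X)$. Then $\|V\|^2\le d_\rho\|X\|^2\le1+1/D$, and

$$R\,\Pi_XR^*(Y)=\operatorname{tr}(V^*Y)\,V/d_\rho.$$

Substituting this in (3) gives $\|J_\rho-\mu^\ell VAV^*\|\le d_\rho^2e^{-D}$. The matrix $C=\mu^{\ell/2}(1+1/D)^{-1/2}V$ is a contraction, and $\mu^\ell VAV^*$ is within $1/D$ of $CAC^*$.

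The errors add up to at most $\tau/30+D^2e^{-D}+1/D\le\tau/20$, which proves (a) and (b). When $\pi=\rho$, we have $\mu=1$, $X=I/\sqrt{d_\rho}$ and $V=I$. This proves (c). $\square$

### 3.3 A small net for finite linear groups

**Lemma 3.5.** *For every $d$ there is a set $\mathcal A_d\subset U(d)$ of size $(d/\xi)^{O(d)}$ with the following property. Every finite irreducible subgroup of $U(d)$ has a unitary conjugate whose elements all lie within $\xi$ of $\mathcal A_d$ in operator norm.*

*Proof.* Let $PU(m)$ be $U(m)$ modulo scalars. Call a subgroup of $PU(m)$ *primitive* if it does not permute the summands of any orthogonal decomposition of $\mathbb C^m$ into two or more nonzero subspaces.

**Powers of simple groups.** Let $a\ge2$, and let $L\le PU(a)$ be irreducible and isomorphic to $S^r$ for a finite simple group $S$. We claim that $|L|$, $|\operatorname{Mult}L|$ and $|\operatorname{Aut}L|$ are all $a^{O(a)}$.

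Suppose first that $S=\mathbb Z_p$. Lifts of elements of $L$ commute up to scalars. By Schur's lemma, a nonscalar lift fails to commute with some other lift, so it has trace zero. Lifts of distinct elements are therefore orthogonal, and $p^r\le a^2$. The multiplier and the automorphism group have order at most $p^{r^2}\le a^{4\log_2a}$.

Now suppose that $S$ is nonabelian. Every abelian normal subgroup of the preimage of $L$ in $SU(a)$ is scalar, so $|L|\le a^{O(a)}$ by the Jordan–Collins theorem. The representation lifts to the $r$th power of the universal cover of $S$. There it is a tensor product of $r$ factors of dimension at least $2$, so $r\le\log_2a$. Finally,

$$|\operatorname{Mult}L|=|\operatorname{Mult}S|^r\le|L|,\qquad|\operatorname{Aut}L|=|\operatorname{Aut}S|^r\,r!\le|L|^2\,r!.$$

This proves the claim.

It follows that there are $a^{O(a)}$ isomorphism types of such $L$. Each type gives at most $|L||\operatorname{Mult}L|$ conjugacy classes in $PU(a)$, since its irreducible projective representations lift to irreducible representations of a fixed Schur cover.

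By Schur's lemma, an element $U$ of the centralizer of $L$ in $PU(a)$ is determined by the linear character $V\mapsto UVU^{-1}V^{-1}$ of $L$. So the normalizer of $L$ has order at most $|L||\operatorname{Aut}L|$.

Choose one $L$ from each conjugacy class, and let $\mathcal Q_a\subset PU(a)$ be the union of their normalizers. Then $|\mathcal Q_a|\le a^{ca}$ for an absolute constant $c$.

**Primitive groups.** Define subsets of $PU(m)$ by

$$\mathcal P_1=\{1\},\qquad\mathcal P_m=\bigcup_{ab=m,\ a\ge2}\mathcal Q_a\otimes\mathcal P_b.$$

By induction, $|\mathcal P_m|\le m^{(c+1)m}$. Indeed, there are at most $m$ terms, and each has size at most $m^{(c+1)m-2}$. This is immediate for $b=1$, and follows from $a+b\le m$ for $b\ge2$.

We show by induction that every finite primitive $\Gamma\le PU(m)$ is conjugate into $\mathcal P_m$. Let $m\ge2$, and let $L$ be a minimal normal subgroup of $\Gamma$. It is a power of a simple group. Let $\tilde L$ be its preimage in $SU(m)$.

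The isotypic components of $\tilde L$ are orthogonal and are permuted by $\Gamma$, so there is only one. Thus $\mathbb C^m=\mathbb C^a\otimes\mathbb C^b$, where $\tilde L$ acts irreducibly on the first factor and trivially on the second. Here $a\ge2$ because $L\ne1$. After conjugating, we may assume that $L\le PU(a)$ is one of the chosen representatives.

Each $g\in\Gamma$ normalizes the algebra $\mathbb C^{a\times a}\otimes I$ spanned by $\tilde L$. Automorphisms of a matrix algebra are inner, so $g=g_1\otimes g_2$, and $g_1$ normalizes $L$. Hence $g_1\in\mathcal Q_a$. The elements $g_2$ form a finite subgroup of $PU(b)$. This subgroup is primitive, because any decomposition that it permutes could be tensored with $\mathbb C^a$. By induction it is conjugate into $\mathcal P_b$.

**Irreducible groups.** Let $\Gamma\le U(d)$ be finite and irreducible. Take an orthogonal decomposition $\mathbb C^d=V_1\oplus\dots\oplus V_r$ permuted by $\Gamma$, with $r\ge1$ maximal. The action on the summands is transitive, so each has dimension $m=d/r$. The stabilizer of $V_1$ acts primitively on $V_1$, since otherwise the decomposition could be refined.

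Identify each $V_i$ with $V_1$ by an element of $\Gamma$, and choose a basis of $V_1$ by the previous step. Every element of $\Gamma$ is then a block permutation matrix whose $r$ blocks lie in $\mathcal P_m$ up to phases. Fix a lift of each element of $\mathcal P_m$, and round the phases to a grid of $\lceil2\pi/\xi\rceil$ points. The number of resulting matrices is at most

$$\sum_{rm=d}r!\,\big(\lceil2\pi/\xi\rceil\,m^{(c+1)m}\big)^r=(d/\xi)^{O(d)}.\qquad\square$$

### 3.4 Proof of Theorem 1.2

**The candidates.** Let $\mathcal N_d$ be the set of expanding representations of $\Phi$ that send every generator into $\mathcal A_d$. This set does not depend on $G$. For $d\le\tau^{-2}$,

$$|\mathcal N_d|\le|\mathcal A_d|^{2k}=\exp\big(O(d\log^2(1/\tau))\big).\tag{4}$$

Call $\mathcal S\subseteq\mathcal N_d$ *separated* if $\|K_{\pi,\pi'}\|\le1/2$ for all distinct $\pi,\pi'\in\mathcal S$.

**Lemma 3.6** (Fourier estimation on random words). *Let $|f|\le1$ and fix $\varphi$. From the values of $f\circ\varphi$ at $q=O(\tau^{-2}\log^2(1/\tau))$ independent random words, one can compute matrices $\tilde f(\pi)$ such that, with probability at least $0.99$,*

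$$\|\tilde f(\pi)-\hat f_\varphi(\pi)\|\le\tau/4\qquad\text{for all }d\le\tau^{-2}\text{ and }\pi\in\mathcal N_d.$$

*Proof.* Let $\pi\in\mathcal N_d$, and let $u,v$ be unit vectors. Condition on $x$ and $y$, and put $u'=\pi(x)^*u$ and $v'=\pi(y)^*v$. Since $\pi$ is expanding,

$$\mathbb E_z|u^*\pi(w)v|^2=u'^*K_{\pi,\pi}^\ell(v'v'^*)\,u'\le1/d+2^{-\ell}\le2/d.$$

So $f(\varphi(w))\,u^*\pi(w)v$ has variance at most $2/d$.

For each $d$, form $m_d$ disjoint blocks of $n_d$ samples, where

$$m_d=\big\lceil8\ln\big(100\cdot2^d\cdot81^{2d}|\mathcal A_d|^{2k}\big)\big\rceil,\qquad n_d=\big\lceil2048/(d\tau^2)\big\rceil.$$

The same samples are reused for every $d$. By (4), we need only $q=\max_{d\le\tau^{-2}}m_dn_d=O(\tau^{-2}\log^2(1/\tau))$ of them.

Let $M_i$ be the average of $f(\varphi(w))\pi(w)$ over block $i$. Fix a $1/4$-net of the unit sphere of $\mathbb C^d$ with at most $81^d$ points. Call a matrix $M$ *feasible* if, for every $u,v$ in the net, more than half of the blocks satisfy

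$$|u^*(M_i-M)v|\le\tau/16.$$

Let $\tilde f(\pi)$ be any feasible matrix, or $0$ if there is none.

For $M=\hat f_\varphi(\pi)$ and fixed $u,v$, Chebyshev's inequality shows that each block fails with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks fail with probability at most $e^{-m_d/8}$. A union bound over $d,\pi,u,v$ shows that all the true coefficients are feasible with probability at least $0.99$.

Two majorities share a block. So the forms of two feasible matrices differ by at most $\tau/8$ on the net, and the matrices differ by at most $\tau/4$ in norm. $\square$

---

**Algorithm 1:** GROUP-SPECTRUM-ESTIMATOR

**Input:** Accuracy $\tau$, black-box access to $G$, and oracle access to $f$

**Output:** An estimate $\tilde\nu_d$ of $\nu(\hat f_d)$ for every $d$ and every spectral statistic $\nu$

1. Choose $\varphi$ and random words $w_1,\dots,w_q$. Query $f$ at the points $\varphi(w_i)$.
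2. Compute the matrices $\tilde f(\pi)$ of Lemma 3.6.
3. For $d>\tau^{-2}$, put $\tilde\nu_d=0$. For $d\le\tau^{-2}$, put
$$\tilde\nu_d=\max_{\mathcal S\subseteq\mathcal N_d\text{ separated}}\ \nu\Big(\bigoplus_{\pi\in\mathcal S}\tilde f(\pi)\Big).$$

---

The queries are nonadaptive. For $d>\tau^{-2}$, Parseval's identity gives $\|\hat f_d\|\le d^{-1/2}<\tau$, so the output is correct. Now let $d\le\tau^{-2}$. We assume the conclusions of Lemmas 3.2, 3.3 and 3.6, which hold together with probability at least $0.96$.

**The estimate is not too large.** Let $\mathcal S$ be separated. By Lemma 3.1(3), no two members of $\mathcal S$ match the same heavy representation.

Form a block matrix $C$ with rows indexed by $\mathcal S$ and columns indexed by the $\rho\in\hat G$ of dimension $d$. In position $(\pi,\rho)$, put the contraction from Theorem 3.4(b) if $\rho$ is heavy and $\pi$ matches it. Put zero elsewhere. Each block row and block column contains at most one nonzero block, so $\|C\|\le1$ and $C\hat f_dC^*$ is block diagonal. By Theorem 3.4,

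$$\Big\|\bigoplus_{\pi\in\mathcal S}\tilde f(\pi)-C\hat f_dC^*\Big\|\le\frac\tau4+\frac\tau{20}.$$

Now (1) gives $\tilde\nu_d\le\nu(\hat f_d)+\tau/2$.

**The estimate is not too small.** For each heavy $\rho$ of dimension $d$, choose its basis as in Lemma 3.5. This does not affect $\nu(\hat f_d)$. Let $\pi_\rho$ be obtained from $\rho$ by rounding the image of each generator of $\Phi$ into $\mathcal A_d$.

Rounding changes each operator $K$ by at most $2\xi$. So, by Lemma 3.2, the representations $\pi_\rho$ are distinct and form a separated subset of $\mathcal N_d$. Random words have length at most $2D^6$, so

$$\|\hat f_\varphi(\pi_\rho)-\hat f_\varphi(\rho)\|\le\|f\|_\infty\cdot2D^6\xi\le2/D.$$

By Theorem 3.4(c), $\|\tilde f(\pi_\rho)-\hat f(\rho)\|\le\tau/4+\tau/20+2/D$. The other blocks of $\hat f_d$ have norm less than $D^{-1/2}$. Hence (1) gives

$$\tilde\nu_d\ge\nu(\hat f_d)-\frac\tau4-\frac\tau{20}-\frac2D-D^{-1/2}\ge\nu(\hat f_d)-\frac\tau2.$$

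This completes the proof of Theorem 1.2. $\square$

### 3.5 Proofs of Theorem 1.3 and Corollary 1.4

**Distance to sparsity.** By Parseval's identity and the Eckart–Young theorem, a nearest function in $\mathcal F_s$ is obtained by truncating the singular value decomposition of each $\hat f(\rho)$. Keeping a singular value $\sigma$ in dimension $d$ uses $d$ units of sparsity and retains energy $d\sigma^2$. Hence

$$\operatorname{dist}_2^2(f,\mathcal F_s)=\|f\|_2^2-E^2,\qquad E=\max_{\sum_dd\,r_d\le s}\Big(\sum_dd\sum_{j\le r_d}\sigma_j(\hat f_d)^2\Big)^{1/2},$$

where the $r_d$ are nonnegative integers.

Apply Theorem 1.2 with $\tau=\epsilon/(10\sqrt s)$, and let $\tilde E$ be the same expression formed from the estimates. Each term in the maximum is the Euclidean norm of a vector with at most $s$ entries. So $|\tilde E-E|\le\tau\sqrt s=\epsilon/10$. Since $E\le1$, this gives $|\tilde E^2-E^2|<\epsilon/4$.

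A further $O(\epsilon^{-2})$ uniform queries give $\|f\|_2^2$ to within $\epsilon/4$ with probability $0.9$. We compare the resulting estimate of the distance with $\delta+\epsilon/2$. This proves Theorem 1.3. $\square$

**Invariant matrices.** Fix an index $v$, and put $f(g)=A(v,gv)$. Then $f(xy^{-1})=A(x^{-1}v,y^{-1}v)$, and $x\mapsto x^{-1}v$ takes every index equally often. So $T_f$ and $A/N$ have the same nonzero eigenvalues.

The positive eigenvalues of $T_f$ are the nonzero numbers $\lambda_j^+(\hat f_d)$, each repeated $d$ times, and similarly for the negative ones. Sorting two sequences does not increase their $\ell_\infty$ distance. So Algorithm 1, run with accuracy $\tau/2$, gives every $\lambda_j^\pm(A/N)$ to within $\tau/2$. The $j$th largest eigenvalue of $A/N$ is $\lambda_j^+-\lambda_{N+1-j}^-$. This proves Corollary 1.4. $\square$

**Remark 3.7** (Unbounded functions). Suppose only that $\|f\|_2=1$, and that all $d_\rho$ are at most a known number $d_0$. Then Theorem 1.3 holds with an extra factor $\min(s,d_0)$ in the number of queries. For $d_0=1$ this is the bound of [10].

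To see this, replace $f$ by $0$ wherever $|f|>D$. This moves each Fourier coefficient by at most $1/D$ in norm, and Sections 3.1 and 3.2 apply to the new function. If $x\ne y$, then some generator occurs exactly once in $w$, so $\varphi(w)$ is uniform. Thus

$$\mathbb E_\varphi\mathbb E_w|f(\varphi(w))|^2\le1+2^{-k}D^2\le2.$$

With probability $0.98$ over $\varphi$, all the variances in Lemma 3.6 are therefore at most $100$, and blocks of size $O(\tau^{-2})$ suffice. Only the dimensions $d\le\min(s,d_0)$ enter the formula for $E$. The rest of the proof is unchanged.

## 4 Lower bounds for estimating Fourier spectra

### 4.1 Spectral structure of biased random functions

Let $\chi$ be a $\pm1$-valued character of $G$, and let $\theta\in\{0,5\tau\}$. Choose the values $f(x)\in\{\pm1\}$ independently, with mean $\theta\chi(x)$.

**Lemma 4.1.** *If $|G|\ge c\,\tau^{-2}\log(1/\tau)$ for a large constant $c$, then $|\sigma_1(\hat f_1)-\theta|\le\tau$ with probability at least $0.99$.*

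*Proof.* The coefficient at $\chi$ has mean $\theta$, and the other one-dimensional coefficients have mean zero. By Hoeffding's inequality, each deviates from its mean by more than $\tau$ with probability at most $4e^{-|G|\tau^2/4}$. There are at most $|G|$ of them. $\square$

So an estimate of $\sigma_1(\hat f_1)$ to within $\tau$, compared with $5\tau/2$, distinguishes the two values of $\theta$ with constant advantage.

### 4.2 Proof of Theorem 1.5

For (a), take $\chi=1$. However the queries are chosen, the answers at distinct points are independent signs of mean $\theta$. After $q$ queries, the two transcripts have Kullback–Leibler divergence $O(q\tau^2)$. Pinsker's inequality gives $q=\Omega(\tau^{-2})$.

For (b), take a nontrivial $\chi$ on $\mathbb F_2^n$, and reset $f(0)=1$ so that the diagonal carries no information. This moves the coefficients by $o(1)$ as $n\to\infty$. Let $\iota$ be a uniformly random bijection from the indices to $\mathbb F_2^n$, and fix a set $\mathcal Z$ of $q\le\tau^{-4}$ unordered pairs of distinct indices.

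With probability $1-o(1)$, the sums $\iota(u)+\iota(v)$ for $uv\in\mathcal Z$ are distinct. The signs $\zeta_u=\chi(\iota(u))$ of the indices involved are $o(1)$-close in total variation to independent uniform signs. So, up to $o(1)$, the answers are conditionally independent with means $\theta\zeta_u\zeta_v$. For $\theta=0$ they are uniform.

For $\theta=5\tau$, the likelihood ratio against the uniform distribution is

$$\Lambda(y)=\mathbb E_\zeta\prod_{uv\in\mathcal Z}(1+\theta\zeta_u\zeta_vy_{uv}).$$

The product of two independent copies of $\zeta$ is again uniform, so

$$\mathbb E_y\Lambda(y)^2=\mathbb E_\zeta\prod_{uv\in\mathcal Z}(1+\theta^2\zeta_u\zeta_v)\le\mathbb E_\zeta\exp\Big(\theta^2\sum_{uv\in\mathcal Z}\zeta_u\zeta_v\Big).$$

We use the moment generating form of the Hanson–Wright inequality [23, Section 6.2]. For a matrix $M$ with zero diagonal and sufficiently small norm, it states that $\mathbb E\exp(\zeta^TM\zeta)\le\exp(O(\|M\|_F^2))$. Here $\|M\|\le\|M\|_F\le\theta^2\sqrt q$.

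If $q\tau^4$ is a sufficiently small constant, the two distributions therefore have total variation distance $O(\tau^2\sqrt q)+o(1)$, which is too small to distinguish them. Hence $q=\Omega(\tau^{-4})$. $\square$

## 5 Conclusion

For bounded functions, the saving of Fourier sparsity testing over rank testing holds on every finite group. It can be obtained without small subgroups, because a $d$-dimensional representation with finite image is described by $\tilde O(d)$ bits per generator.

Three questions remain open. First, can the query bound of Theorem 1.2 be attained in time $\operatorname{poly}(1/\tau)$? Second, is the extra factor in Remark 3.7 necessary for unbounded functions? Third, does the theorem extend to all compact groups? There Lemma 3.5 is unavailable, and a $d$-dimensional representation can need $d^2$ parameters per generator.
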